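# When Boundary Points Can Replace the Metric Projection for Finding Minimum-Norm Fixed Points of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set with nonempty interior in an infinite-dimensional separable real Hilbert space $H$, and let $T:C\to H$ be a nonexpansive mapping that has a fixed point. He and Zhu (2013) proposed to find the minimum-norm fixed point of a self-mapping by using boundary points of $C$ in place of the metric projection. We show that the scope of this idea is governed by the angle between $Tx-x$ and the outward normals of $C$ at $x$. If the angle has a known positive lower bound, as it does for self-mappings and weakly inward mappings, an explicit iteration using one value of $T$ and one boundary point computation per step converges strongly to the minimum-norm fixed point. Suppose instead that the lower bound is positive but unknown, or that it may tend to zero with $\|Tx-x\|$, however slowly. Then no method based on values of $T$ and boundary points, deterministic or randomized with arbitrary Borel rules, converges even weakly to some fixed point with a probability bounded away from zero over all such problems. The reason is that surjective linear equations in Hilbert space cannot be solved in this sense from values of the operator alone.

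## 1. Introduction

Let $H$ be an infinite-dimensional separable real Hilbert space and $C\subset H$ a closed convex set. We consider a mapping $T:C\to H$ that is *nonexpansive*, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$, and whose fixed point set $\operatorname{Fix}(T)$ is nonempty. The element of $\operatorname{Fix}(T)$ of least norm is denoted by $x^\dagger$.

When the metric projection $P_C$ is available, $x^\dagger$ can always be approximated. For suitable weights, the projected form

$$x_{n+1}=P_C\big((1-\beta_n)Tx_n\big) \tag{1}$$

of Halpern's iteration [1] converges strongly to it, with no boundary condition on $T$ (see [2, 3]). But each step of (1) is itself a constrained minimization problem. A much cheaper operation is to locate the point at which a segment enters $C$, that is, to compute

$$h(u,x)=\inf\{\lambda\in[0,1] : (1-\lambda)u+\lambda x\in C\},\qquad u\in H,\ x\in C. \tag{2}$$

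Starting from the modified Mann iteration of Kim and Xu [4], He and Zhu [5] introduced for $T:C\to C$ the scheme

$$x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)\big(\alpha_nx_n+(1-\alpha_n)Tx_n\big),\qquad \lambda_n=\max\{\lambda_{n-1},h(0,x_n)\}. \tag{3}$$

They proved that $x_n\to x^\dagger$ under conditions that include $\sum_n\alpha_n(1-\lambda_n)=\infty$. Related schemes were studied by He and Yang [6]. Colao and Marino [7] used boundary points to obtain weak convergence for inward nonself-mappings on strictly convex sets.

The conditions in [5] involve the iterates, and they may be impossible to meet. If $T$ is the identity and $C$ is a ball not containing $0$, then (3) never leaves the line through $0$ and $x_0$, which in general misses $x^\dagger$. This raises a question about the idea itself rather than about one scheme: when can boundary points replace the metric projection?

In finite dimensions, membership tests suffice for convex optimization over a body with known inner and outer balls, because normal vectors can be estimated from them [8]. In Hilbert space, strongly convergent methods without $P_C$ are known when normal vectors are supplied through subgradients (see, e.g., [9]). Neither fact answers the question.

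Our answer is in terms of an angle. Write $N_C(x)$ for the normal cone of $C$ at $x$, and let $\delta(C,T)$ be the least $\delta\in[0,1]$ such that

$$\langle Tx-x,\nu\rangle\le\delta\,\|Tx-x\|\,\|\nu\|,\qquad x\in C,\ \nu\in N_C(x). \tag{4}$$

We have $\delta(C,T)=0$ for self-mappings, and more generally for weakly inward mappings, for which $Tx-x$ lies in the closed cone generated by $C-x$. Given a nondecreasing function $\omega:(0,\infty)\to[0,1]$, let $\mathcal P_\omega$ be the class of pairs $(C,T)$ as above for which $C$ has nonempty interior and

$$\langle Tx-x,\nu\rangle\le\big(1-\omega(\|Tx-x\|)\big)\|Tx-x\|\,\|\nu\|,\qquad x\in C\setminus\operatorname{Fix}(T),\ \nu\in N_C(x). \tag{5}$$

The choice $\omega\equiv1$ covers all self-mappings, and $\omega\equiv0$ imposes no restriction.

We prove the following alternative for methods with Borel rules that use values of $T$ and $h$ (Theorem 15).

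- If $\omega(0+)>0$, one explicit iteration converges strongly to $x^\dagger$ on all of $\mathcal P_\omega$. Its hypotheses do not involve the iterates, and it computes neither $P_C$ nor any normal vector.
- If $\omega(0+)=0$, no method, even a randomized one with unlimited memory and exact arithmetic, converges weakly to some fixed point with a probability bounded away from zero on $\mathcal P_\omega$.

The second statement already holds for problems that each satisfy $\delta(C,T)<1$. So the bound on the angle has to be known in advance.

The closest negative results that we know concern linear equations. Seidman [10] showed that one particular method, least squares on increasing subspaces, can diverge. Ben-Artzi et al. [11] showed that no deterministic algorithm reading finitely many matrix entries per step converges in norm to the solution of every invertible system in $\ell^2$. Theorem 13 below treats surjective systems. It allows exact evaluation of the operator at arbitrary vectors and allows randomization, and it excludes even weak convergence to an arbitrary solution. For the different question of the Turing computability of fixed points, see Neumann [12].

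Section 2 fixes the notion of a method and collects standard tools. Section 3 presents the iteration and its convergence theorem. The impossibility results are proved in Section 4.

## 2. Preliminaries

We use the following notation:

1. $\to$ and $\rightharpoonup$ stand for strong and weak convergence;
2. $N_C(x)=\{\nu\in H:\langle\nu,y-x\rangle\le0\text{ for all }y\in C\}$;
3. $\operatorname{co}$ denotes the convex hull;
4. $\{e_m\}_{m\ge1}$ is the standard basis of $\ell^2$, and $e_\infty=0$;
5. $\|P-P'\|_{TV}=\sup_E|P(E)-P'(E)|$ for probability measures $P,P'$.

**Lemma 1** (see [13]). *The projection $P_C$ is nonexpansive. For $x\in C$ and $y\in H$, we have $x=P_Cy$ exactly when $y-x\in N_C(x)$.*

**Lemma 2** (see [13]). *Let $T:C\to H$ be nonexpansive. Then $\operatorname{Fix}(T)$ is closed and convex, and $\langle Tx-x,x^*-x\rangle\ge0$ for $x\in C$ and $x^*\in\operatorname{Fix}(T)$. Moreover, if $x_n\in C$ and $Tx_n-x_n\to0$, every weak cluster point of $\{x_n\}$ is a fixed point.*

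A statement about all methods requires a definition.

**Definition 3.** A *method* consists of a random seed $\zeta$, with values in a standard Borel space, and a sequence of Borel rules. At step $n$ it computes a query from $\zeta$ and the earlier answers, receives an answer, and computes an output $w_n$ from everything it has seen. It is *deterministic* if $\zeta$ is constant. We consider two kinds of methods.

(i) A *boundary point method* is given a point $x_0\in C$, and its queries are pairs $(u,x)\in H\times H$. The answer is $(Tx,h(u,x))$ if $x\in C$, and the message "outside" otherwise.

(ii) Let $Z$ be a separable real Hilbert space and $B:Z\to\ell^2$ a bounded linear operator. A *forward method* for the equation $Bz=f$ is given $f$. Its queries are vectors $z\in Z$, and the answer is the whole vector $Bz$.

The remaining two lemmas are needed only in Section 4. For a real sequence $\theta=(\theta_k)$, let $\gamma_\theta$ be the law of a sequence of independent normal variables with means $\theta_k$ and variance one.

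**Lemma 4** (see [14]).

(G1) *If $\theta-\theta'\in\ell^2$, then $\gamma_\theta$ and $\gamma_{\theta'}$ are mutually absolutely continuous, and $\|\gamma_\theta-\gamma_{\theta'}\|_{TV}\le\|\theta-\theta'\|$.*

(G2) *Let $a$ be a Gaussian vector in $\ell^2$ with mean $\bar a$ and covariance operator $Q$, and let $\langle Qv,v\rangle=1$. Then $\xi=\langle a,v\rangle$ is normal with mean $\langle\bar a,v\rangle$ and variance one. Given $\xi$, the vector $a$ is Gaussian with mean $\bar a+(\xi-\langle\bar a,v\rangle)Qv$ and covariance $Q-Qv\otimes Qv$.*

**Lemma 5.** *Let $P$ and $P'$ be two laws of a random sequence $(\zeta,\xi_1,\dots,\xi_n)$ that give $\zeta$ the same distribution. Let $K_i$ and $K_i'$ be their kernels for $\xi_i$ given the preceding terms. Then*

$$\|P-P'\|_{TV}\le\sum_{i=1}^n\mathbb E_P\|K_i-K_i'\|_{TV}. \tag{6}$$

*Proof.* Let $P^{(i)}$ be the law generated by $K_1,\dots,K_i,K'_{i+1},\dots,K'_n$. Applying a common kernel does not increase total variation, so $\|P^{(i)}-P^{(i-1)}\|_{TV}\le\mathbb E_P\|K_i-K_i'\|_{TV}$. Now sum over $i$. $\square$

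## 3. Iterative Algorithm

For $\lambda\in(0,1)$, the contraction $x\mapsto P_C(\lambda Tx)$ has a unique fixed point $x_\lambda\in C$. This point is used only in the analysis. Condition (4) enters through the following estimate.

**Lemma 6.** *Suppose that $\delta=\delta(C,T)<1$ and $\kappa\ge(1-\delta^2)^{-1/2}$. Then $\nu=\lambda Tx_\lambda-x_\lambda$ belongs to $N_C(x_\lambda)$, and*

$$\|\nu\|\le\kappa(1-\lambda)\|x_\lambda\|. \tag{7}$$

*Proof.* The first assertion is Lemma 1. Put $v=\lambda(Tx_\lambda-x_\lambda)$, so that $v-\nu=(1-\lambda)x_\lambda$. By (4),

$$(1-\lambda)^2\|x_\lambda\|^2\ge\|v\|^2-2\delta\|v\|\|\nu\|+\|\nu\|^2\ge(1-\delta^2)\|\nu\|^2. \qquad\square$$

The next lemma helps to verify (4) for mappings that point out of $C$.

**Lemma 7.** *Let $H=\mathbb R\oplus Z$, and let $x=(t,z)\in C$ with $t>0$. If $C$ contains a point $(0,z')$ with $\|z'-z\|\le Lt$, then*

$$\langle(-1,0),\nu\rangle\le\frac{L}{\sqrt{1+L^2}}\,\|\nu\|,\qquad\nu\in N_C(x). \tag{8}$$

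*Proof.* Write $\nu=(-a,\nu')$. We may assume $a>0$. Normality gives $at+\langle\nu',z'-z\rangle\le0$, whence $a\le L\|\nu'\|$. Thus $a^2(1+L^2)\le L^2\|\nu\|^2$. $\square$

*Example 8.* Let $B:Z\to\ell^2$ be a surjective bounded linear operator and let $f\in\ell^2$. By the open mapping theorem, there is a constant $K$ such that

$$\operatorname{dist}\big(z,B^{-1}\{f\}\big)\le K\|Bz-f\|,\qquad z\in Z. \tag{9}$$

Put $C=\{(t,z):\|Bz-f\|\le t\}$ and $T(t,z)=(0,z)$. Then $C$ has nonempty interior, and $x^\dagger=(0,z^\dagger)$, where $z^\dagger$ is the minimum-norm solution of $Bz=f$. Each value of $h$ is obtained from two values of $B$ by solving a quadratic inequality in one variable. The mapping $T$ is not a self-mapping, but Lemma 7 gives $\delta(C,T)\le K/\sqrt{1+K^2}$. Hence Lemma 6 applies with $\kappa=\sqrt{1+K^2}$.

The iteration has three parts. An auxiliary point $y_n$, which may leave $C$, follows a damped Mann iteration. A feasible point $x_n$ pursues it along segments, as in Gilbert's algorithm [15]. The damping is reduced only when $x_n$ passes a test modeled on (7), in the spirit of Morozov's discrepancy principle [16].

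**Algorithm 9.** Choose $x_0\in C$, a number $\kappa\ge1$, weights $\{\alpha_n\}\subset(0,1)$, and anchors $\{u_n\}\subset H$. Set $y_0=w_0=x_0$ and $k_0=1$. For $n\ge0$, do the following.

*Step 1.* Put $\lambda_n=k_n/(k_n+1)$ and compute

$$\begin{aligned} b_n&=\big(1-h(u_n,x_0)\big)u_n+h(u_n,x_0)\,x_0,\\ y_{n+1}&=(1-\alpha_n)y_n+\alpha_n\lambda_nTx_n,\\ x_{n+1}&=(1-\tau_n)x_n+\tau_nb_{i_n}, \end{aligned} \tag{10}$$

where $(\tau_n,i_n)\in[0,1]\times\{0,\dots,n\}$ minimizes $\|x_{n+1}-y_n\|$.

*Step 2.* Put $\nu_n=\lambda_nTx_n-x_n$ and test whether

$$\|\nu_n\|\le(1-\lambda_n)(\kappa\|x_n\|+1)\quad\text{and}\quad\max_{0\le i<k_n}\langle\nu_n,b_i-x_n\rangle\le(1-\lambda_n)^2. \tag{11}$$

If so, set $w_{n+1}=x_n$ and $k_{n+1}=k_n+1$. Otherwise set $w_{n+1}=w_n$ and $k_{n+1}=k_n$.

The minimization in Step 1 is explicit. For each $i$, the best $\tau$ is $\langle y_n-x_n,b_i-x_n\rangle/\|b_i-x_n\|^2$ truncated to $[0,1]$, or $0$ if $b_i=x_n$. Ties are resolved by the smallest index. All the points $b_n$ and $x_n$ lie in $C$, so $T$ is never evaluated outside its domain.

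**Theorem 10.** *Let $T:C\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and suppose that*

(C1) *$\delta(C,T)<1$ and $\kappa\ge(1-\delta(C,T)^2)^{-1/2}$;*

(C2) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C3) *$\operatorname{co}\{b_n:n\ge0\}$ is dense in $C$.*

*Then the sequence $\{w_n\}$ of Algorithm 9 converges strongly to $x^\dagger$. Condition (C3) holds whenever $C$ has nonempty interior and $\{u_n\}$ is dense in $H$.*

*Proof.* For the last assertion, note that $b_n=u_n$ when $u_n\in C$, and that a nonempty interior of $C$ is dense in $C$.

We first prove that $k_n\to\infty$. Otherwise $k_n$ and $\lambda_n=\lambda$ are constant for all large $n$, and we consider only such $n$. Put $\bar x=x_\lambda$, $\bar y=\lambda T\bar x$, $M=\|\bar y-\bar x\|+1$, and

$$A_n=\|y_n-\bar y\|,\qquad X_n=\|x_n-\bar x\|,\qquad D_n=\|y_n-x_n\|,\qquad S_n=A_n+X_n+M.$$

Then $D_n\le S_n$ and $1+X_n\le S_n$. Convexity of the squared norm gives

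$$A_{n+1}^2\le(1-\alpha_n)A_n^2+\alpha_n\lambda^2X_n^2. \tag{12}$$

Since $\bar y-\bar x\in N_C(\bar x)$,

$$\langle y_n-x_n,\bar x-x_n\rangle\ge X_n^2-A_nX_n\ge\tfrac12(X_n^2-A_n^2). \tag{13}$$

Let $c=\lambda(1-\lambda)$ and fix $0<\mu\le c/42$. By (C3), there is a convex combination $q=\sum_{i\le I}\pi_ib_i$ with $\|q-\bar x\|\le\mu$. With $R=1+\max_{i\le I}\|b_i-\bar x\|$, we have $\|b_i-x_n\|\le RS_n$ for $i\le I$.

Take $n\ge I$ so large that $\alpha_n\le\mu^2/R^2$, and put $\tau=\lambda\alpha_n/\mu\le1$. Compare $x_{n+1}$ with the points $(1-\tau)x_n+\tau b_i$ and average with the weights $\pi_i$. This gives

$$\|y_n-x_{n+1}\|^2\le D_n^2-2\tau\langle y_n-x_n,q-x_n\rangle+\tau^2R^2S_n^2.$$

Multiplying by $\mu$ and using (13), we get

$$\mu\|y_n-x_{n+1}\|^2\le\mu D_n^2-\lambda\alpha_n(X_n^2-A_n^2)+3\mu\alpha_nS_n^2. \tag{14}$$

Also $\|y_n-x_{n+1}\|\le D_n$, so $\|\lambda Tx_n-x_{n+1}\|\le X_n+A_n+D_n\le2S_n$. Therefore

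$$D_{n+1}^2\le\|y_n-x_{n+1}\|^2+4\alpha_nS_n^2. \tag{15}$$

Set $\Phi_n=A_n^2+\mu D_n^2$. From (12), (14), (15), and $S_n^2\le3(A_n^2+X_n^2+M^2)$, we obtain

$$\begin{aligned}\Phi_{n+1}&\le\Phi_n-c\alpha_n(A_n^2+X_n^2)+7\mu\alpha_nS_n^2\\&\le\Phi_n-\alpha_n\Big(\frac c2X_n^2-21\mu M^2\Big).\end{aligned} \tag{16}$$

As $\Phi_n\ge0$ and $\sum_n\alpha_n=\infty$, it follows that $\liminf_nX_n^2\le42\mu M^2/c$. Since $\mu$ is arbitrary, a subsequence of $\{x_n\}$ converges strongly to $\bar x$.

By Lemma 6, both inequalities in (11) hold strictly when $x_n$ is replaced by $\bar x$. They involve finitely many continuous functions, so they hold on a neighborhood of $\bar x$ in $C$. Thus the test is passed for arbitrarily large $n$, a contradiction.

We now identify the limit. Let $v_k$ be the point accepted when the counter passes from $k$ to $k+1$. It suffices to prove $v_k\to x^\dagger$. Put $\beta=1/(k+1)$ and

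$$\nu=(1-\beta)(Tv_k-v_k)-\beta v_k,\qquad d_k=\operatorname{dist}\big(x^\dagger,\operatorname{co}\{b_0,\dots,b_{k-1}\}\big).$$

Here $\nu$ is the vector tested in (11), and $d_k\to0$ by (C3). Lemma 2 and (11) yield

$$\beta\langle v_k,v_k-x^\dagger\rangle\le\langle\nu,x^\dagger-v_k\rangle\le\beta^2+\|\nu\|d_k.$$

Using the bound on $\|\nu\|$ in (11), we arrive at

$$\langle v_k,v_k-x^\dagger\rangle\le\frac1{k+1}+(\kappa\|v_k\|+1)d_k,\qquad\|Tv_k-v_k\|\le\frac{(\kappa+1)\|v_k\|+1}{k}. \tag{17}$$

The first inequality shows that $\{v_k\}$ is bounded. By the second and Lemma 2, its weak cluster points are fixed points. Lemma 1, applied to $x^\dagger=P_{\operatorname{Fix}(T)}0$, then gives $\limsup_k\langle-x^\dagger,v_k-x^\dagger\rangle\le0$. Adding this to the first inequality in (17), we conclude that $\|v_k-x^\dagger\|^2\to0$. $\square$

For self-mappings and weakly inward mappings one may take $\kappa=1$. Translating the origin gives an iteration for $P_{\operatorname{Fix}(T)}u$, for any $u\in H$. The algorithm stores the points $b_i$, and we claim no bound on the number of steps between two successful tests.

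## 4. Necessity of the Angle Condition

Theorem 10 solves the equation of Example 8 when the constant $K$ is known. We now construct equations which show that this knowledge is indispensable. Each row of the equation imposes a condition on one of finitely many distinguished unknowns. A coefficient in a remote coordinate may relax that condition, and no finite number of evaluations can reliably tell whether such a coefficient is present.

Fix an integer $J\ge1$ and write

$$Z=\mathbb R^J\oplus\ell^2\oplus\ell^2\oplus\cdots,\qquad z=(s,y_1,y_2,\dots).$$

Every infinite-dimensional separable real Hilbert space has such an orthogonal decomposition. We write $s(z)$ for the first component of $z$. Put

$$\rho=\frac1{12J^2},\qquad r_j=3j\rho\quad(1\le j\le J),\qquad\varepsilon_k=4^{-k}\quad(k\ge1).$$

Let $\{(l_k,j_k)\}_{k\ge1}$ run through $\{1,\dots,J\}^2$, taking every value infinitely often.

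Let $g_1,g_2,\dots$ be independent centered Gaussian vectors in $\ell^2$, independent of the seed of the method. Choose their covariances $Q_k$ to be injective, with trace at most $2^{-k-2}(\rho\varepsilon_k/k)^2$. By Chebyshev's inequality, the event

$$G=\{0<\|g_k\|\le\rho\varepsilon_k/k\ \text{ for all }k\}$$

has probability at least $3/4$. By the Borel–Cantelli lemma, $\sup_k\|g_k\|<\infty$ almost surely.

For a sequence $\mathbf m=(m_k)$ in $\{1,2,\dots\}\cup\{\infty\}$, define

$$a_k=g_k+\tfrac12e_{m_k},\qquad(B_{\mathbf m}z)_k=\varepsilon_ks_{l_k}+\langle a_k,y_k\rangle,\qquad f_k=\varepsilon_kr_{j_k}. \tag{18}$$

Put $\Lambda(\mathbf m)=\{k:m_k=\infty\}$. We call a set $\Lambda$ of indices *admissible* if $k\mapsto l_k$ is injective on $\Lambda$. In particular, admissible sets are finite.

**Lemma 11.** *Suppose that $\Lambda(\mathbf m)$ is admissible and that $G$ occurs. Then $B_{\mathbf m}$ is surjective, $\|B_{\mathbf m}\|\le1$, and $B_{\mathbf m}z=f$ has a solution of norm at most $1/2$. Every solution $z$ satisfies*

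$$|s_{l_k}(z)-r_{j_k}|\le\rho\|z\|/k,\qquad k\in\Lambda(\mathbf m). \tag{19}$$

*Proof.* We have $\|B_{\mathbf m}\|\le(\sum_k\varepsilon_k^2)^{1/2}+\sup_k\|a_k\|\le15^{-1/2}+\frac12+\frac1{48}<1$. No $a_k$ vanishes, and $\|a_k\|\ge1/4$ outside the finite set $\Lambda(\mathbf m)$. Hence $\inf_k\|a_k\|>0$, which gives surjectivity.

For $k\in\Lambda(\mathbf m)$, put $s_{l_k}=r_{j_k}$ and $y_k=0$. Set the remaining coordinates of $s$ equal to zero. For $k\notin\Lambda(\mathbf m)$, put $y_k=\varepsilon_k(r_{j_k}-s_{l_k})a_k/\|a_k\|^2$. This defines a solution. Since $0<r_j\le1/(4J)$, its squared norm is at most $1/16+1/15<1/4$.

Finally, for $k\in\Lambda(\mathbf m)$ the $k$th equation reads $\varepsilon_k(s_{l_k}-r_{j_k})=-\langle g_k,y_k\rangle$, which implies (19). $\square$

Given a forward method, let $P_{\mathbf m}$ denote probability, over the seed and the $g_k$, when the method is run on $B_{\mathbf m}z=f$. One exact answer can depend on every $m_k$. The next lemma shows that the Gaussian terms nevertheless conceal remote coefficients. Its proof uses the orthonormalization of adaptive Gaussian measurements, a standard device of information-based complexity [17].

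**Lemma 12.** *For every forward method there are positive integers $M_k$ with the following property. Let*

$$\Omega=\prod_{k\ge1}\big(\{M_k,M_k+1,\dots\}\cup\{\infty\}\big),$$

*where each factor is a one-point compactification. If a Borel event $E$ depends on finitely many outputs, then $\mathbf m\mapsto P_{\mathbf m}(E)$ is continuous on $\Omega$.*

*Proof.* Let $(s^i,y^i_1,y^i_2,\dots)$ be the $i$th query. For each $k$, apply the Gram–Schmidt process to $y_k^1,y_k^2,\dots$ with the inner product $\langle Q_k\cdot,\cdot\rangle$. Whenever a vector lies in the span already constructed, replace it by the first basis vector that does not. We obtain $Q_k$-orthonormal vectors $v_{1k},v_{2k},\dots\in\ell^2$ with $y_k^i\in\operatorname{span}\{v_{1k},\dots,v_{ik}\}$. Put

$$\xi_{ik}=\langle a_k,v_{ik}\rangle,\qquad\xi_i=(\xi_{ik})_{k\ge1}.$$

By induction, $v_{ik}$ is a Borel function of $(\zeta,\xi_1,\dots,\xi_{i-1})$, and the $i$th answer and output are Borel functions of $(\zeta,\xi_1,\dots,\xi_i)$. These functions do not depend on $\mathbf m$. To define them everywhere, replace a reconstructed answer by $0$ if it is not in $\ell^2$; this has probability zero for every $\mathbf m$.

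Apply (G2) repeatedly. Given $(\zeta,\xi_1,\dots,\xi_{i-1})$, the vectors $a_k$ are independent and Gaussian. The covariance of $a_k$ is $Q_k-\sum_{r<i}Q_kv_{rk}\otimes Q_kv_{rk}$, and its mean lies in $\frac12e_{m_k}+\operatorname{span}\{Q_kv_{rk}:r<i\}$. Hence the conditional law of $\xi_i$ is $\gamma_{\theta_i(\mathbf m)}$, where

$$\theta_i(\mathbf m)=\big(\tfrac12\langle e_{m_k},v_{ik}\rangle\big)_{k\ge1}. \tag{20}$$

Let $P_\infty$ correspond to $\mathbf m=(\infty,\infty,\dots)$. Since $v_{ik}\in\ell^2$, we can choose $M_k$ so that

$$P_\infty\Big(\max_{i\le k}\,\sup_{m\ge M_k}|\langle e_m,v_{ik}\rangle|>2^{-k}\Big)\le2^{-k}.$$

By the Borel–Cantelli lemma, for each $i$ we have, $P_\infty$-almost surely,

$$\sum_k\,\sup_{m\ge M_k}\langle e_m,v_{ik}\rangle^2<\infty. \tag{21}$$

Fix $\mathbf m\in\Omega$. We claim that the law of $(\zeta,\xi_1,\dots,\xi_{i-1})$ under $P_{\mathbf m}$ is absolutely continuous with respect to its law under $P_\infty$. This is clear for $i=1$. If it holds for $i$, then (21) holds $P_{\mathbf m}$-almost surely. Thus $\theta_i(\mathbf m)\in\ell^2$, and (G1) gives the claim for $i+1$. In particular, (21) holds $P_{\mathbf m}$-almost surely for all $i$.

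Now let $\mathbf m'\to\mathbf m$ along a sequence in the metrizable space $\Omega$. For a fixed history, each coordinate in (20) is continuous in $\mathbf m$. So, wherever (21) holds, dominated convergence gives $\|\theta_i(\mathbf m')-\theta_i(\mathbf m)\|\to0$. By Lemma 5 and (G1), the total variation distance between the two laws of $(\zeta,\xi_1,\dots,\xi_n)$ is at most

$$\sum_{i=1}^n\mathbb E_{\mathbf m}\min\{1,\|\theta_i(\mathbf m')-\theta_i(\mathbf m)\|\},$$

which tends to zero. $\square$

**Theorem 13.** *Let $Z$ be an infinite-dimensional separable real Hilbert space and let $p>0$. For every forward method there are a surjective linear operator $B:Z\to\ell^2$ with $\|B\|\le1$ and a vector $f$ such that*

(i) *the equation $Bz=f$ has a solution of norm at most $1/2$;*

(ii) *the probability that the outputs converge weakly to a solution is less than $p$.*

*Proof.* Suppose that some method has success probability at least $p$ on every such equation satisfying (i). Use the construction above with $J\ge4/p$, and take $\Omega$ from Lemma 12. By Lemma 11 and Fubini's theorem,

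$$P_{\mathbf m}(\{w_n\}\text{ converges weakly to a solution, and }G\text{ occurs})\ge3/J \tag{22}$$

whenever $\Lambda(\mathbf m)$ is admissible.

Let $W_N$ be the event that there are $n,n'\ge N$ with

$$\|w_n\|>N\quad\text{or}\quad\|s(w_n)-s(w_{n'})\|>\rho.$$

These events decrease with $N$. On $W=\bigcap_NW_N$ the outputs do not converge weakly.

For an admissible set $\Lambda$, put $\Omega_\Lambda=\{\mathbf m\in\Omega:\Lambda(\mathbf m)=\Lambda\}$. This is a countable product of discrete spaces, so it is completely metrizable. We prove the following statement by induction on $l=0,\dots,J$.

$(\ast_l)$ *If $\Lambda$ is admissible and $l_k>l$ for all $k\in\Lambda$, then $P_{\mathbf m}(W)\ge l/J$ for a dense set of $\mathbf m\in\Omega_\Lambda$.*

The case $l=0$ is trivial. Assume $(\ast_{l-1})$, and let $\Lambda$ be as in $(\ast_l)$. For $1\le j\le J$, let $V_{j,N}$ be the event that $|s_l(w_n)-r_j|<\rho$ for some $n\ge N$. Put $V_j=\bigcap_NV_{j,N}$ and

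$$O_{j,N}=\{\mathbf m\in\Omega:P_{\mathbf m}(W_N\cup V_{j,N})>(l+1)/J\}. \tag{23}$$

The event $W_N\cup V_{j,N}$ is an increasing union of events depending on finitely many outputs. By Lemma 12, $O_{j,N}$ is open.

We show that $O_{j,N}\cap\Omega_\Lambda$ is dense in $\Omega_\Lambda$. Let $U\subset\Omega$ be an open set that meets $\Omega_\Lambda$. Choose $k>N$ with $(l_k,j_k)=(l,j)$, so large that $U$ also meets $\Omega_{\Lambda\cup\{k\}}$. This is possible by the definition of the product topology. The set $\Lambda\cup\{k\}$ satisfies the hypothesis of $(\ast_{l-1})$. Hence there is $\mathbf m'\in U\cap\Omega_{\Lambda\cup\{k\}}$ with $P_{\mathbf m'}(W)\ge(l-1)/J$.

Consider the event in (22) for $\mathbf m'$, and let $z$ be the weak limit of the outputs. If $\|z\|<k$, then (19) shows that $V_{j,N}$ occurs. If $\|z\|\ge k$, then $\liminf_n\|w_n\|>N$, so $W_N$ occurs. Thus this event lies in $W_N\cup V_{j,N}$. It is disjoint from $W$, and $W\subset W_N$. Consequently

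$$P_{\mathbf m'}(W_N\cup V_{j,N})\ge\frac{l-1}J+\frac3J>\frac{l+1}J.$$

So $\mathbf m'$ belongs to the open set $U\cap O_{j,N}$. Replacing its coordinate $m'_k=\infty$ by a sufficiently large integer gives a point of $U\cap O_{j,N}\cap\Omega_\Lambda$, as required.

By Baire's theorem, a dense set of $\mathbf m\in\Omega_\Lambda$ lies in all the sets $O_{j,N}$. For such $\mathbf m$, letting $N\to\infty$ gives

$$P_{\mathbf m}(W\cup V_j)\ge(l+1)/J,\qquad j=1,\dots,J. \tag{24}$$

Outside $W$, all late values of $s_l(w_n)$ differ by at most $\rho$. Distinct numbers $r_j$ are at least $3\rho$ apart, so the events $V_j\setminus W$ are pairwise disjoint. One of them has probability at most $1/J$, and (24) yields $P_{\mathbf m}(W)\ge l/J$. This proves $(\ast_l)$.

Finally, $(\ast_J)$ with $\Lambda=\emptyset$ provides $\mathbf m\in\Omega_\emptyset$ with $P_{\mathbf m}(W)=1$. This contradicts (22). $\square$

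We now return to fixed points. In the next theorem the mapping is chosen before the method, so the method may know it completely.

**Theorem 14.** *Let $\omega:(0,\infty)\to[0,1]$ be nondecreasing with $\omega(0+)=0$. There are a nonexpansive mapping $T:H\to H$ and a point $x_0\in H$ with the following property. For every boundary point method and every $p>0$, there is a closed convex set $C$ such that*

(i) *$C$ contains the ball of radius $1/2$ about $x_0$ and is contained in the ball of radius $2$ about $x_0$;*

(ii) *$(C,T|_C)\in\mathcal P_\omega$ and $\delta(C,T|_C)<1$;*

(iii) *the method, started at $x_0$, converges weakly to a fixed point of $T|_C$ with probability less than $p$.*

*For $\omega\equiv0$, one can take for $T$ the orthogonal projection onto a hyperplane.*

*Proof.* For $t>0$, define

$$\psi(t)=\tfrac12\sup\{r\in(0,1]:\omega(r)\le t^2/10\},\qquad\varphi(t)=\tfrac12\int_0^t\psi(\tau)\,d\tau,$$

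and put $\varphi(t)=0$ for $t\le0$. The function $\psi$ is positive, nondecreasing, and at most $1/2$. Hence $\varphi$ is nondecreasing and $1$-Lipschitz. For $0<t\le2$ we have $0<\varphi(t)\le\psi(t)$, and so

$$\omega(\varphi(t))\le t^2/10. \tag{25}$$

If $\omega\equiv0$, we may use $\varphi(t)=t$ instead. Write $H=\mathbb R\oplus Z$ and set

$$T(t,z)=(t-\varphi(t),z),\qquad x_0=(3/2,0).$$

This mapping is nonexpansive.

Let $B:Z\to\ell^2$ be surjective with $\|B\|\le1$, and suppose $Bz_0=f$ with $\|z_0\|\le1/2$. Define

$$C=\{(t,z):\|z\|\le1,\ \|Bz-f\|\le t\le2\}. \tag{26}$$

Property (i) follows from $0\le\|Bz-f\|\le\|z\|+1/2$. The fixed points of $T|_C$ are the points $(0,z)$ with $\|z\|\le1$ and $Bz=f$.

To prove (ii), let $x=(t,z)\in C$ with $t>0$. Then $Tx-x=\varphi(t)(-1,0)$. Apply Lemma 7 with $z'=z_0$ and $L=3/(2t)$. The constant in (8) becomes

$$(1+4t^2/9)^{-1/2}\le1-t^2/10\le1-\omega(\varphi(t)).$$

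The first inequality holds because its left side is convex in $t^2$, with equality at $t=0$ and $t=2$. The second is (25). Thus (5) holds.

Next take $K$ as in (9), and choose a solution $z_1$ with $\|z_1-z\|\le Kt$. Put $\sigma=\min\{1,2Kt\}$ and $z'=(1-\sigma)z_1+\sigma z_0$. If $\sigma=1$, then $z'=z_0$. Otherwise

$$\|z'\|\le(1-\sigma)(1+\sigma/2)+\sigma/2\le1.$$

In both cases $(0,z')\in C$ and $\|z'-z\|\le Kt+\frac32\sigma\le4Kt$. Lemma 7 gives $\delta(C,T|_C)\le4K/\sqrt{1+16K^2}<1$.

Finally, consider a query $(u,x)$. Its answer is a Borel function of $u$, $x$, and the values of $B$ at their $Z$-components. Indeed, these values determine membership in (26) along the whole segment, and the infimum in (2) may be taken over rational $\lambda$. Hence every boundary point method can be simulated by a forward method that makes two queries per step and outputs the $Z$-component of the latest output. If the former converges weakly to a fixed point of $T|_C$, the latter converges weakly to a solution of $Bz=f$. Choosing $B$ and $f$ by Theorem 13 gives (iii). $\square$

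Together with Section 3, this gives the announced characterization.

**Theorem 15.** *Let $H$ be an infinite-dimensional separable real Hilbert space, and let $\omega:(0,\infty)\to[0,1]$ be nondecreasing. The following statements are equivalent.*

(a) *$\omega(0+)>0$.*

(b) *Some deterministic boundary point method converges strongly to $x^\dagger$ for every $(C,T)\in\mathcal P_\omega$ and every $x_0\in C$.*

(c) *For some $p>0$, some boundary point method converges weakly to a fixed point with probability at least $p$ for every $(C,T)\in\mathcal P_\omega$ and every $x_0\in C$.*

*Proof.* Under (a), every pair in $\mathcal P_\omega$ satisfies $\delta(C,T)\le\delta_0:=1-\omega(0+)<1$. Theorem 10, with $\kappa=(1-\delta_0^2)^{-1/2}$ and a dense sequence of anchors, gives (b). Clearly (b) implies (c). By Theorem 14, (c) implies (a). $\square$

The words "with probability less than $p$" in Theorem 14 cannot be replaced by "with probability zero". Choose $\kappa=j$ with probability $2^{-j}$, $j\ge1$, and run Algorithm 9 with dense anchors and weights satisfying (C2). This method succeeds with positive probability on each problem for which $C$ has nonempty interior and $\delta(C,T)<1$.

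We end with some other problems to which the obstruction applies. The last one shows that, outside Hilbert space, the minimum-norm problem can be unsolvable even for self-mappings of the whole space.

**Corollary 16.** *Let $H$ be an infinite-dimensional separable real Hilbert space. For each problem class below and each $p>0$, no method converges weakly to a solution with probability at least $p$ on every instance that has a solution.*

(i) *Find a point common to a known hyperplane and a bounded closed convex set $C\subset H$ with nonempty interior, from membership tests and values of $h$.*

(ii) *Minimize a known continuous linear functional over such a set, from the same information.*

(iii) *Minimize a continuous convex quadratic function on $H$ from its values, given that gradient descent with unit step converges linearly for it.*

(iv) *Find a fixed point of minimum norm of a nonexpansive self-mapping of $H\times\mathbb R$, normed by $\max\{\|z\|,|t|\}$, from values of the mapping.*

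*Proof.* For (i) and (ii), use the sets (26), the hyperplane $\{t=0\}$, and the functional $(t,z)\mapsto t$. In both cases the solutions are the fixed points considered in Theorem 14.

For the other two parts, let $Z=H$ and let $B$ and $f$ range over the equations allowed in Theorem 13.

In (iii), take the function $\frac12\|Bz-f\|^2$. Its minimizers are the solutions of $Bz=f$. Gradient descent with unit step converges linearly, because $B$ is surjective and $\|B\|\le1$.

In (iv), take the nonexpansive mapping $(z,t)\mapsto(z,1+\|Bz-f\|)$. Its fixed points of minimum norm are the points $(z,1)$ with $\|z\|\le1$ and $Bz=f$.

In these two cases each answer is computed from one value of $B$, so Theorem 13 applies. $\square$
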